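\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\def\RR{{\mathbb R}}
\def\EE{{\mathbb E}}

\title{Short Proofs for the Approximation of Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Devanur, Dughmi, Schwartz, Sharma and Singh proved three theorems on approximating submodular functions by cut functions and coverage functions. We prove all three, upper and lower bounds, from the definitions. The simplifications are:
\begin{itemize}
\item The factor $n-1$ for symmetric functions follows from a direct induction that removes one star at a time. The Gomory--Hu theorem, on which the original proof rests, is not used and comes out as a by-product.
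\item The optimality of $e/(e-1)$ for budgeted additive functions follows from one use of Jensen's inequality, in place of a linear program and its dual.
\item The optimality of $n^2/4$ for general functions follows from comparing three cuts, without classifying the arcs of the approximating graph.
\end{itemize}
Throughout, $n$ is the number of elements in the ground set.
\end{abstract}

\section{Introduction}
Cut functions and coverage functions are among the most familiar submodular functions, and an algorithm designed for them applies, with some loss, to any function they approximate. Devanur et al.~\cite{DDSSS} quantified this loss. For three pairs of function classes, they bounded the least $\theta$ such that each $f$ in the first class satisfies $f\le g\le\theta f$ for some $g$ in the second.

Their main result thus consists of three upper bounds and three lower bounds. Two of the six account for most of the work. The upper bound for symmetric functions quotes the existence of Gomory--Hu trees, and then analyzes the pieces into which an arbitrary cut breaks the tree. The lower bound for budgeted additive functions sets up an exponentially large linear program, symmetrizes its dual, and verifies a dual solution built from binomial coefficients. We replace both by short direct arguments.

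\subsection{Our Results and Techniques}
Table~\ref{tab:proofs} lists the three bounds whose proofs change. The other three already had short proofs in~\cite{DDSSS}. We include them for completeness and claim no new idea for them.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{3.9cm}|p{5.8cm}|p{5cm}|}
\hline
{\bf Bound} & {\bf Proof in \cite{DDSSS}} & {\bf Proof here}\\
\hline
Directed cuts, lower & Three cases to locate the arcs, then a bound on each arc & One comparison of three cuts\\
\hline
Undirected cuts, upper & Gomory--Hu theorem, then a decomposition of each cut & Induction on $n$, with two uncrossing inequalities\\
\hline
Coverage, lower & Linear program, symmetrization, explicit dual solution & A random set and Jensen's inequality\\
\hline
\end{tabular}
\caption{The arguments that are replaced. All extremal examples are those of~\cite{DDSSS}.}
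\label{tab:proofs}
\end{table}

The main step concerns symmetric functions. Among all minimum cuts between pairs of elements, take a smallest one, $A$, that is not a singleton. Then any two elements of $A$ have a singleton as a minimum cut. We may therefore join $A$ by a star centered at its element of largest value, and contract $A$ to that center. The star contributes $|A|-1$ to the approximation factor and the contracted function contributes $n-|A|$. The induction hypothesis is just the bound being proved.

\subsection{Related Work}
Gomory and Hu~\cite{GH} constructed their trees for graphs; for symmetric submodular functions see Goemans and Ramakrishnan~\cite{GR}. The classical construction refines a tree whose nodes are vertex sets, and must keep track of which pair each earlier cut is minimum for. The proof in Schrijver~\cite[Section 15.4]{Sch} strengthens the statement to a tree on a set of terminals together with a partition of all vertices. Recently, DeVos, Rogers and Wesolek~\cite{DRW} gave a proof for graphs that uncrosses a minimum basis of the cut space over $\mathbb F_2$ and converts it into a tree. Our induction needs none of these auxiliary structures, and it yields the approximation directly, with no further analysis of the tree.

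The two uncrossing inequalities in Lemma~\ref{lem:star}, and the idea of contracting one side of a minimum cut, are due to Gomory and Hu. Pairs that have a singleton minimum cut are known as pendant pairs. They go back to Mader, underlie Queyranne's minimization algorithm~\cite{Q}, and are grouped into the blocks of a cut tree by Lo and Schmidt~\cite{LS}. Our contribution is the choice of $A$ and its center, and the resulting induction.

The pairwise minimum cuts used in~\cite{DDSSS} for the directed upper bound reappear in Axiotis et al.~\cite{AKMSV} and in Kenneth and Krauthgamer~\cite{KK}. The coverage upper bound is also proved by Dobzinski et al.~\cite[Theorem F.1]{DFFP}. Computing the expected coverage of a random set point by point is standard, and the probabilities $1-e^{-x}$ in Appendix~\ref{app:coverage} are those of the Poisson rounding of Dughmi, Roughgarden and Yan~\cite{DRY}.

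\subsection{Preliminaries and Formal Statement of Results}
Let $U$ be a set of $n\ge1$ elements. We write $\bar S=U\setminus S$, $S+u=S\cup\{u\}$, $S-v=S\setminus\{v\}$ and $f(v)=f(\{v\})$. A function $f:2^U\to\RR_+$ is \emph{submodular} if $f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y)$ for all $X,Y$, and \emph{symmetric} if $f(X)=f(\bar X)$ for all $X$. Since values are non-negative, submodularity gives
\begin{equation}\label{eq:sub}
f(X\cup Y)\le f(X)+f(Y)\qquad\text{and}\qquad f(X\cap Y)\le f(X)+f(Y).
\end{equation}
We say that $g$ \emph{$\theta$-approximates} $f$ if $f(S)\le g(S)\le\theta f(S)$ for every $S\subseteq U$.

\begin{definition}[Cut function]
Given a directed graph on $U$ with non-negative arc weights, its \emph{cut function} maps $S$ to the total weight of the arcs from $S$ to $\bar S$. For an undirected graph, it maps $S$ to the total weight of the edges between $S$ and $\bar S$. Graphs have no loops.
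\end{definition}

\begin{definition}[Coverage function]
Given a finite set $Z$, weights $w:Z\to\RR_+$ and sets $A_i\subseteq Z$ for $i\in U$, the associated \emph{coverage function} maps $S$ to the total weight of $\bigcup_{i\in S}A_i$.
\end{definition}

\begin{definition}[Budgeted additive function]
Given reals $B\ge0$ and $a_i\ge0$ for $i\in U$, the associated \emph{budgeted additive function} maps $S$ to $\min\{B,\sum_{i\in S}a_i\}$.
\end{definition}

The following are Theorems 1.1--1.3 of~\cite{DDSSS}. The first is stated there with $n^2/4$, and its lower bound is proved for even $n$. The floor makes it exact for odd $n$ too.

\begin{theorem}\label{thm:directed}
Every submodular $f:2^U\to\RR_+$ with $f(\emptyset)=f(U)=0$ is $\lfloor n^2/4\rfloor$-approximated by a directed cut function. For each $n\ge2$, some such $f$ admits no smaller factor.
\end{theorem}

\begin{theorem}\label{thm:symmetric}
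Every symmetric submodular $f:2^U\to\RR_+$ with $f(\emptyset)=0$ is $(n-1)$-approximated by an undirected cut function. For each $n\ge2$, some such $f$ admits no factor smaller than $n/4$.
\end{theorem}

\begin{theorem}\label{thm:coverage}
Every budgeted additive function is $e/(e-1)$-approximated by a coverage function. For each $\varepsilon>0$, some budgeted additive function admits no factor smaller than $e/(e-1)-\varepsilon$.
\end{theorem}

\section{Approximating General Submodular Functions by Directed Cuts}

\begin{proof}[Proof of Theorem~\ref{thm:directed}]
{\bf Upper Bound} (as in~\cite{DDSSS}){\bf :}
For $u\ne v$, let $T_{uv}$ minimize $f$ among the sets that contain $u$ and not $v$. Give the arc $(u,v)$ weight $f(T_{uv})$, and let $g$ be the cut function. Both $f$ and $g$ vanish on $\emptyset$ and $U$. Any other set satisfies $S=\bigcup_{u\in S}\bigcap_{v\notin S}T_{uv}$, because the inner intersection contains $u$ and lies in $S$. Hence
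\[
f(S)\overset{\text{(i)}}{\le}\sum_{u\in S,\ v\notin S}f(T_{uv})=g(S)\overset{\text{(ii)}}{\le}|S|\,|\bar S|\,f(S)\le\lfloor n^2/4\rfloor f(S).
\]
Step (i) applies \eqref{eq:sub} repeatedly. Step (ii) is the minimality of each $T_{uv}$.

\medskip\noindent{\bf Lower Bound:}
Fix $C\subseteq U$ with $|C|=\lfloor n/2\rfloor$. Put $f(S)=0$ if $S\subseteq C$ or $S\supseteq C$, and $f(S)=1$ otherwise. If $f$ vanishes on one of $X,Y$, then it vanishes on one of $X\cap Y$, $X\cup Y$. If it vanishes on both $X$ and $Y$, then it vanishes on both $X\cap Y$ and $X\cup Y$. So $f$ is submodular.

Suppose the cut function $g$, with arc weights $w$, $\theta$-approximates $f$. Take $u\notin C$ and $v\in C$. An arc leaving $C+u-v$ also leaves $C+u$ unless its head is $v$, and also leaves $C-v$ unless its tail is $u$. Since $g$ vanishes wherever $f$ does,
\[
1\le g(C+u-v)\le w_{uv}+g(C+u)+g(C-v)=w_{uv}.
\]
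Summing over $u$ and $v$ gives $\lfloor n^2/4\rfloor\le g(\bar C)\le\theta$.
\end{proof}

\section{Approximating Symmetric Submodular Functions by Undirected Cuts}
In this section $f:2^U\to\RR_+$ is symmetric and submodular, with $f(\emptyset)=0$. A set \emph{separates} two elements if it contains exactly one of them. A \emph{minimum $s$--$t$ cut} is a set of least value among those separating $s$ and $t$. By symmetry, its complement is one as well. The next lemma finds the star that the induction removes.

\begin{lemma}\label{lem:star}
If $n\ge3$, there are a set $A\subseteq U$ with $|A|\ge2$ and an element $c\in A$ such that
\begin{enumerate}
\item[(a)] $f(v)\le f(S)$ whenever $v\in A$ and $S$ separates $v$ and $c$;
\item[(b)] $f(S\setminus A)\le f(S)$ whenever $c\notin S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A$ be a smallest set with at least two elements that is a minimum $s$--$t$ cut for some $s\in A$ and $t\notin A$. Such sets exist, since one side of any cut has at least two elements. Let $c\in A$ maximize $f(c)$.

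(a) We may assume that $S$ is a minimum $v$--$c$ cut and, by complementing, that $t\notin S$. Then $S\cup A$ separates $s$ and $t$, so
\[
f(S\cap A)\le f(S)+f(A)-f(S\cup A)\le f(S).
\]
The set $S\cap A$ still separates $v$ and $c$, so it is a minimum $v$--$c$ cut smaller than $A$. By the choice of $A$, it is $\{v\}$ or $\{c\}$. By the choice of $c$, either case gives $f(v)\le f(S\cap A)\le f(S)$.

(b) The set $A\setminus S$ contains $c$ and not $t$. If it contains $s$, then $f(A\setminus S)\ge f(A)$. If not, it separates $s$ and $c$, and (a) gives $f(A\setminus S)\ge f(s)\ge f(A)$. Submodularity for $S$ and $\bar A$, together with symmetry, now yields
\[
f(S\setminus A)\le f(S)+f(A)-f(A\setminus S)\le f(S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:symmetric}]
{\bf Upper Bound:}
We use induction on $n$. For $n\le2$, $f$ is itself the cut function of a single vertex or a single edge. For $n\ge3$, take $A$ and $c$ from Lemma~\ref{lem:star} and contract $A$ to $c$. That is, on subsets of $U'=\bar A+c$, define $f'(X)=f(X)$ if $c\notin X$ and $f'(X)=f(X\cup A)$ if $c\in X$. Replacing $c$ by $A$ respects unions, intersections and complements, so $f'$ satisfies the hypotheses of the theorem. As $|U'|=n-|A|+1<n$, some graph on $U'$ has a cut function $g'$ with
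\[
f'\le g'\le(n-|A|)f'.
\]

Attach each $v\in A-c$ to $c$ by an edge of weight $f(v)$, and let $g$ be the cut function of the resulting graph on $U$. Since $f$ and $g$ are symmetric, it suffices to consider sets $S$ with $c\notin S$. For these, $g(S)=g'(S\setminus A)+\sum_{v\in S\cap A}f(v)$ and $f'(S\setminus A)=f(S\setminus A)$. Therefore
\begin{align*}
g(S)&\ge f(S\setminus A)+\sum_{v\in S\cap A}f(v)\overset{\text{(i)}}{\ge}f(S),\\
g(S)&\le(n-|A|)f(S\setminus A)+\sum_{v\in S\cap A}f(v)\overset{\text{(ii)}}{\le}(n-|A|)f(S)+(|A|-1)f(S)=(n-1)f(S).
\end{align*}
Step (i) follows from \eqref{eq:sub}. Step (ii) uses part (b) of the lemma for the first term, and part (a) for each of the at most $|A|-1$ others.

\medskip\noindent{\bf Lower Bound:} See Appendix~\ref{app:symmetric}.
\end{proof}

The graph just built is a tree in which each edge $xy$ determines a minimum $x$--$y$ cut whose value is the weight of the edge. For the star edges this is (a). For the other edges it follows by induction, because by (b) the contraction preserves minimum cut values between elements of $U'$. So the same argument also proves that Gomory--Hu trees exist.

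\section{Approximating Budgeted Additive Functions by Coverage}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
{\bf Upper Bound:} See Appendix~\ref{app:coverage}.

\medskip\noindent{\bf Lower Bound:}
Let $k\ge2$, $n=k^2$ and $f(S)=\min\{|S|,k\}$. Suppose that the coverage function $g$, given by $Z$, $w$ and $(A_i)$, $\theta$-approximates $f$. The points of $\bigcup_iA_i$ have total weight $g(U)\le\theta k$. Other points do not affect $g$, so by deleting or adding such points we may assume that $Z$ has total weight exactly $\theta k$. Let $p_z$ be the fraction of elements $i\in U$ with $z\in A_i$. Then
\[
\sum_{z\in Z}w(z)p_z=\frac1n\sum_{i\in U}g(i)\le\theta,
\]
so the $w$-weighted average of $p_z$ is at most $1/k$.

Draw $k$ elements of $U$ uniformly and independently, and let $S$ be the set of elements drawn. Then $f(S)=|S|$, which is at least $k$ minus the number of pairs of equal draws. The expected number of such pairs is $\binom k2/n\le\frac12$. Hence
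\[
k-\frac12\le\EE f(S)\le\EE g(S)\overset{\text{(i)}}{=}\sum_{z\in Z}w(z)\bigl(1-(1-p_z)^k\bigr)\overset{\text{(ii)}}{\le}\theta k\bigl(1-(1-1/k)^k\bigr).
\]
Step (i) holds because each draw covers $z$ with probability $p_z$. Step (ii) is Jensen's inequality for the function $p\mapsto1-(1-p)^k$, which is concave and increasing on $[0,1]$. Thus
\[
\theta\ge\frac{1-1/(2k)}{1-(1-1/k)^k},
\]
and the right side tends to $e/(e-1)$ as $k\to\infty$.
\end{proof}

\section{Future Directions}
Our proofs do not narrow the gap between $n/4$ and $n-1$ in Theorem~\ref{thm:symmetric}. A better upper bound would need graphs other than trees. Indeed, a tree approximating the function of Appendix~\ref{app:symmetric} has all edge weights at least $1$, and its bipartition cuts all $n-1$ edges. It would be interesting to know whether a denser graph in place of the star can lower the factor.

\appendix

\section{Lower Bound of Theorem~\ref{thm:symmetric}}\label{app:symmetric}
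This is the argument of~\cite{DDSSS}. Let $f$ be $0$ on $\emptyset$ and $U$, and $1$ elsewhere. It is symmetric. It is also submodular: if $X$ or $Y$ is $\emptyset$ or $U$, then $\{X\cap Y,X\cup Y\}=\{X,Y\}$, and otherwise $f(X)+f(Y)=2$. Suppose that the cut function $g$ of a graph of total weight $W$ $\theta$-approximates $f$. A uniformly random set $S$ cuts each edge with probability $1/2$, so
\[
\theta\ge\EE g(S)=\frac W2=\frac14\sum_{v\in U}g(v)\ge\frac n4.\tag*{$\square$}
\]

\section{Upper Bound of Theorem~\ref{thm:coverage}}\label{app:coverage}
We use a continuous form of the random covering in~\cite{DDSSS}, which needs no reduction to integer values. Let $f(S)=\min\{B,\sum_{i\in S}a_i\}$. If $B=0$, take $g=0$. Otherwise, give $Z=\{0,1\}^U$ the product distribution with $\Pr[z_i=0]=e^{-a_i/B}$. Put $A_i=\{z:z_i=1\}$ and $w(z)=\frac{e}{e-1}B\Pr[z]$, and let $g$ be the resulting coverage function. With $x=\sum_{i\in S}a_i/B$,
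\[
f(S)=B\min\{1,x\}\qquad\text{and}\qquad g(S)=\frac{e}{e-1}\,B\,(1-e^{-x}).
\]
The function $1-e^{-x}$ is concave and increasing, and takes the values $0$ and $1-1/e$ at $x=0$ and $x=1$. So for $x\ge0$ it is at least $(1-1/e)\min\{1,x\}$. It is also at most $\min\{1,x\}$. Hence $f\le g\le\frac{e}{e-1}f$. \hfill$\square$

\end{document}
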